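# Limiting Subdifferentials of Integral Functionals on $L^\infty$ and Approximate Euler Inclusions in Nonconvex Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper calculates limiting (Mordukhovich) subgradients in the non-Asplund space $L^\infty$ and applies them to stochastic dynamic programming (DP), a problem posed by Mordukhovich and Sagara. We prove an exact formula for normal integrands on a separable reflexive space that are integrably bounded below near the reference point. It expresses the limiting subdifferential of the integral functional through pointwise limiting subgradients and singular normals to the closure of its domain. For finite-dimensional integrands we compute the singular normals on the Stone space, and we prove the exact sum rule for two integral functionals under a metric qualification condition. We then study infinite horizon stochastic DP in separable reflexive spaces, with weakly lower semicontinuous costs that have a summable lower bound. Every optimal program satisfies an approximate Euler inclusion with integrable prices, without any constraint qualification.

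## 1. Introduction

This paper develops limiting subdifferential calculus for nonconvex integral functionals on $L^\infty$ and uses it in stochastic DP with almost sure constraints. The space $L^\infty$ is natural for such problems because pointwise constraint sets can have interior points there. However, it is not Asplund, and the basic sum rule for limiting subgradients characterizes Asplund spaces [20, Theorem 2.33].

Mordukhovich and Sagara [23] met this obstacle in nonstationary stochastic DP, and so worked with Clarke gradients of regular Lipschitzian costs. In [23, Section 5] they asked for limiting subdifferential formulas and sum rules in $L^1$ and $L^\infty$, with applications to value functions. They also raised the question of relaxing regularity.

For convex integrands on $L^\infty$, subgradients are sums of integrable pointwise subgradients and singular normals to the domain. This is due to Rockafellar [25] and Ioffe and Levin [15]. Clarke subgradients of nonconvex integral functionals are treated in [6, 14] and recently in [10]. Limiting constructions were studied in $L^1$ by Chieu [5], and in $L^p$ with $p<\infty$ by Giner and Penot [12] and Mehlitz and Wachsmuth [18, 19]. We know of no corresponding formula for nonconvex extended-real-valued integrands in $L^\infty$.

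In stochastic programming, integrable multipliers are usually obtained from recourse or Lipschitzian assumptions. See [24, 26] for convex problems and [8, 22] for nonconvex ones. The closest qualification-free results are the sequential Leibniz rules of Correa, Hantoute and Pérez-Aros [7] and of Mordukhovich and Pérez-Aros [21], which cover one and two decision stages.

Our main results are as follows.

* Theorem 3.1 extends the convex formula to normal integrands on a separable reflexive space that are locally integrably bounded below. It needs no convexity, regularity, Lipschitz continuity or nonatomicity.
* For integrands on $\mathbb R^n$, Theorem 3.2 computes the singular part pointwise. Theorem 3.3 gives the exact sum rule for two such functionals under a metric qualification condition.
* Theorem 4.1 gives approximate Euler inclusions with integrable prices for an arbitrary filtration and an infinite horizon. The state spaces are separable and reflexive, and the costs are weakly lower semicontinuous with a summable lower bound. When feasible states are bounded at each date, Theorem 4.2 describes the limiting subgradients of the value function.

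Example 3.2 explains why Theorem 4.1 is approximate: with nonanticipativity, the exact multiplier rule can fail even for finitely additive limiting normals.

The paper proceeds as follows. Section 2 collects preliminaries, Section 3 treats integral functionals, and Section 4 treats stochastic DP. Section 5 discusses $L^1$ and some open questions.

## 2. Preliminaries from Variational Analysis

### 2.1 Subdifferentials and Normals

Let $X$ be a Banach space, and let $F:X\to(-\infty,\infty]$ be finite at $x$. For $\varepsilon\ge0$ put
$$\hat\partial_\varepsilon F(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{z\to x}\frac{F(z)-F(x)-\langle x^*,z-x\rangle}{\|z-x\|}\ge-\varepsilon\Big\},$$
and write $\hat\partial:=\hat\partial_0$. The *limiting subdifferential* $\partial F(x)$ consists of the weak\* limits of sequences $x_k^*\in\hat\partial_{\varepsilon_k}F(x_k)$ with $\varepsilon_k\downarrow0$, $x_k\to x$ and $F(x_k)\to F(x)$. If $X$ is reflexive and $F$ is lower semicontinuous (l.s.c.), one may take $\varepsilon_k=0$ [20, Theorem 2.34]. For the indicator function $\delta_C$ of a set, these constructions are denoted by $\hat N_\varepsilon(x;C)$, $\hat N(x;C)$ and $N(x;C)$.

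We use the Borwein–Preiss principle [2] in the form of [3, Theorem 2.5.3].

**Proposition 2.1 (smooth variational principle).** *Let $F$ be l.s.c., let $F(x)<\inf F+\varepsilon$, and let $\lambda>0$. There are a point $x'$, points $z_1=x,z_2,\dots$ with $\|z_i-x'\|\le\lambda$, and positive weights $\beta_i$ of sum one such that $F(x')\le F(x)$ and $x'$ minimizes $F+\varepsilon\lambda^{-2}\sum_i\beta_i\|\cdot-z_i\|^2$.*

### 2.2 Normal Integrands

Throughout, $(\Omega,\Sigma,\mu)$ is a complete probability space and $E$ is a separable reflexive Banach space. Each such space is given an equivalent norm that is Fréchet differentiable off the origin. Products carry the Euclidean product norm.

A *normal integrand* is a $\mathcal B(E)\otimes\Sigma$-measurable function $\varphi:E\times\Omega\to(-\infty,\infty]$ that is l.s.c. in its first variable. For measurable $x$ we write $\varphi(x)$ for $\omega\mapsto\varphi(x(\omega),\omega)$, and similarly for subdifferentials. Relations between measurable functions hold almost everywhere.

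We use the measurable projection and selection theorems freely [4, Chapter III]. The epigraph of $\varphi(\cdot,\omega)$, where nonempty, is the closure of a sequence of measurable points. Whether $\varphi(\cdot,\omega)$ majorizes a continuous function on an open set can be tested at these points. In particular, the set of $(\omega,x,x^*)$ with $x^*\in\hat\partial\varphi(x,\omega)$ is measurable.

If $\varphi(x)$ is finite, the *defect* of $\varphi$ at $x$ with radius $\rho$ is the measurable function
$$\Delta(\varphi,x,\rho):=\varphi(x)-\inf_{\|z-x\|\le\rho}\varphi(z)\ge0.$$
By measurable selection,
$$\int\Delta(\varphi,x,\rho)\,d\mu=\sup_z\int[\varphi(x)-\varphi(z)]\,d\mu,\tag{2.1}$$
where $z$ runs over the measurable functions with $\|z-x\|\le\rho$ and $\varphi(z)\le\varphi(x)$.

Fix a dense sequence $(e_i)$ in the unit ball of $E$. The norm $|x^*|_w:=\sum_{i\ge1}2^{-i}|\langle x^*,e_i\rangle|$ induces the weak topology on bounded subsets of $E^*$.

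For $M\in\mathbb N$, let $\partial^M\varphi(x,\omega)$ be the set of weak limits of sequences $x_k^*\in\hat\partial\varphi(x_k,\omega)$ with $\|x_k^*\|\le M$, $x_k\to x$ and $\varphi(x_k,\omega)\to\varphi(x,\omega)$. These sets are weakly compact, and their union is $\partial\varphi(x,\omega)$. For measurable $f$, the multifunction $\partial^M\varphi(f)$ has a measurable graph. This follows by expressing the limit in terms of $|\cdot|_w$ and applying the projection theorem.

### 2.3 The Dual of $L^\infty$

Write $L^\infty:=L^\infty(\mu,E)$ and $L^1:=L^1(\mu,E^*)$, so that $L^\infty=(L^1)^*$. A subset of $L^1$ is relatively weakly compact if and only if it is uniformly integrable, a term that here includes boundedness [9, Section IV.2]. We also need the following criterion:

> **(W)** A uniformly integrable sequence $g_k\in L^1$ with $|g_k|_w\to0$ in measure converges weakly to zero.

Indeed, $\langle g_k,e_i\rangle\to0$ in $L^1(\mu)$ for each $i$. Outside a set of small measure, any element of the unit ball of $L^\infty$ is uniformly close to a measurable function taking finitely many values among the $e_i$.

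A functional $s\in(L^\infty)^*$ is *singular* if there are decreasing sets $A_j$ with $\mu(A_j)\to0$ and $\langle s,h\rangle=\langle s,h1_{A_j}\rangle$ for all $h$ and $j$. We say that these sets *carry* $s$. Every $\eta\in(L^\infty)^*$ is uniquely a sum $\eta^a+\eta^s$ with $\eta^a\in L^1$ and $\eta^s$ singular, and both projections are bounded [15], [4, Chapter VIII].

Grothendieck's theorem states that weak\* convergent sequences in the dual of scalar $L^\infty(\mu)$ converge weakly [9, Section VI.2].

**Lemma 2.1 (convergence of components).** *If a sequence $\eta_k$ converges weak\* to $\eta$, then $\eta_k^a\to\eta^a$ weakly in $L^1$ and $\eta_k^s\to\eta^s$ weak\*.*

*Proof.* Fix $h\in L^\infty$. The functionals $a\mapsto\langle\eta_k,ah\rangle$ on scalar $L^\infty(\mu)$ converge weak\*, hence weakly. Their integrable parts $\langle\eta_k^a(\cdot),h(\cdot)\rangle$ therefore converge weakly as well. Evaluation at $a=1$ gives the first assertion, and subtraction gives the second. ∎

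## 3. Subdifferentials of Integral Functionals on $L^\infty$

We first prove the subdifferential formula, then compute its singular part, and finally derive the sum rule.

### 3.1 The Exact Formula

Put $I_\varphi(x):=\int\varphi(x)\,d\mu$ and fix $f\in L^\infty$.

**Assumption 3.1.** The integrand $\varphi$ is normal, $\varphi(f)$ is integrable, and there are $r>0$ and $\alpha\in L^1(\mu)$ with $\varphi(z,\omega)\ge-\alpha(\omega)$ whenever $\|z-f(\omega)\|\le r$.

Let $D_\varphi$ be the norm closure of $\{x\mid\|x-f\|_\infty\le r,\ I_\varphi(x)<\infty\}$. This set is *decomposable*: it contains $x1_A+y1_{\Omega\setminus A}$ whenever it contains $x$ and $y$ and $A\in\Sigma$. Let $N^s(f;D_\varphi)$ be the set of singular elements of $N(f;D_\varphi)$.

**Definition 3.1 (relaxed selections).** The set $\mathcal W(\varphi,f)$ consists of the weak limits in $L^1$ of sequences $g_k\in\partial^{M_k}\varphi(f)$, where $M_k:\Omega\to\mathbb N$ is any uniformly integrable sequence.

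If $E=\mathbb R^n$, one can always take $M_k=\lfloor|g_k|\rfloor+1$. In that case $\mathcal W(\varphi,f)$ is the weak sequential closure of the set of integrable selections of $\partial\varphi(f)$.

**Theorem 3.1 (limiting subgradients of integral functionals).** *Let $E$ be separable and reflexive. Under Assumption 3.1,*
$$\partial I_\varphi(f)=\mathcal W(\varphi,f)+N^s(f;D_\varphi).\tag{3.1}$$

The proof uses two lemmas, both valid for any complete finite measure. The first turns an estimate at a single radius into pointwise subgradients.

**Lemma 3.1 (subgradients from defects).** *Let $\psi$ be a normal integrand, and let $x$ be measurable with $\psi(x)$ finite. Let $\rho,d$ be finite positive measurable functions with $d\ge\Delta(\psi,x,\rho)$. There are measurable $x'$ and $b\in\hat\partial\psi(x')$ such that*
$$\|x'-x\|\le\rho/2,\qquad\psi(x)-d\le\psi(x')\le\psi(x),\qquad\|b\|\le8d/\rho,$$
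*and $\psi(z)\ge\psi(x')-(16d/\rho)\|z-x'\|$ whenever $\|z-x'\|<\rho/2$.*

*Proof.* For fixed $\omega$, apply Proposition 2.1 to $\psi$ plus the indicator of the closed $\rho$-ball about $x$, with $\varepsilon=2d$ and $\lambda=\rho/2$. The resulting point $x'$ is interior to that ball. The perturbation is Fréchet differentiable, with derivative of norm at most $8d/\rho$ at $x'$ and at most $16d/\rho$ within distance $\rho/2$ of $x'$. Thus a suitable pair $(x',b)$ exists for each $\omega$. The stated conditions define a measurable set by Subsection 2.2, so the pair can be selected measurably. ∎

**Lemma 3.2 (closure).** *Suppose that $\varphi(f)$ is finite and that $x_k\to f$ and $\varphi(x_k)\to\varphi(f)$ in measure. If $b_k\in\hat\partial\varphi(x_k)$ and $b_k\to g$ weakly in $L^1$, then $g\in\mathcal W(\varphi,f)$.*

*Proof.* Pass to a subsequence so that the first two convergences hold almost everywhere. Let $m$ be the least integer greater than $\liminf\|b_k\|$. It is integrable by Fatou's lemma, and $\partial^m\varphi(f)\ne\emptyset$. The functions $M_k:=\max\{m,\lceil\|b_k\|\rceil\}$ are uniformly integrable. Select $g_k\in\partial^{M_k}\varphi(f)$ nearest to $b_k$ in the norm $|\cdot|_w$.

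For each constant $M$ we have $|g_k-b_k|_w1_{\{\|b_k\|\le M\}}\to0$ almost everywhere. To see this, fix $\omega$. Every subsequence with $\|b_k(\omega)\|\le M$ has a further subsequence on which $M_k(\omega)$ equals a constant $M'$ and $b_k(\omega)$ converges weakly. Its limit lies in $\partial^{M'}\varphi(f(\omega),\omega)$.

Since $\sup_k\mu(\|b_k\|>M)\to0$ as $M\to\infty$, it follows that $|g_k-b_k|_w\to0$ in measure. By (W), $g_k\to g$ weakly. ∎

*Proof of Theorem 3.1.* All the sets in (3.1) are determined locally. We may therefore translate, subtract $\varphi(f)$, and set $\varphi=\infty$ outside the closed $r$-ball. Then
$$f=0,\qquad\varphi(0)=0,\qquad\varphi\ge-\alpha.\tag{3.2}$$
Write $I=I_\varphi$ and $D=D_\varphi$. Lower semicontinuity and dominated convergence give $\|\Delta(\varphi,0,\delta)\|_1\to0$ as $\delta\downarrow0$. For $\|x\|_\infty\le\delta$ we have
$$\|\varphi(x)\|_1\le I(x)+2\|\Delta(\varphi,0,\delta)\|_1.\tag{3.3}$$

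*The inclusion "$\subset$".* Let $\eta_k\in\hat\partial_{\varepsilon_k}I(x_k)$ converge weak\* to $\eta$, where $0<\varepsilon_k\to0$, $x_k\to0$ and $I(x_k)\to0$. Choose $\rho_k\in(0,1/k)$ with
$$I(x_k+h)-I(x_k)\ge\langle\eta_k,h\rangle-2\varepsilon_k\|h\|_\infty\quad\text{for }\|h\|_\infty\le\rho_k.$$
Take such an $h$ with $I(x_k+h)<\infty$, and let the sets $A_j$ carry $\eta_k^s$. Test the inequality with $h1_{A_j}$ and with $h1_{\Omega\setminus A_j}$. Letting $j\to\infty$ gives
$$\langle\eta_k^s,h\rangle\le2\varepsilon_k\|h\|_\infty,\qquad I(x_k+h)-I(x_k)-\langle\eta_k^a,h\rangle\ge-2\varepsilon_k\rho_k.\tag{3.4}$$
By continuity, the first estimate shows that $\eta_k^s\in\hat N_{2\varepsilon_k}(x_k;D)$. Hence $\eta^s\in N^s(0;D)$ by Lemma 2.1.

Put $\psi_k:=\varphi-\langle\eta_k^a,\cdot\rangle$ and $d_k:=\Delta(\psi_k,x_k,\rho_k)+\varepsilon_k\rho_k$. The second estimate in (3.4) and (2.1) give $\|d_k\|_1\le3\varepsilon_k\rho_k$. Lemma 3.1 now yields $x_k'$ and $b_k\in\hat\partial\varphi(x_k')$ with
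$$\|x_k'-x_k\|\le\rho_k,\qquad\|b_k-\eta_k^a\|_1\le24\varepsilon_k,\qquad|\varphi(x_k')-\varphi(x_k)|\le d_k+\rho_k\|\eta_k^a\|.$$
By Lemma 2.1, $b_k\to\eta^a$ weakly. By (3.3), $\varphi(x_k')\to0$ in $L^1(\mu)$. Lemma 3.2 gives $\eta^a\in\mathcal W(\varphi,0)$.

*The inclusion "$\supset$".* Let $g\in\mathcal W(\varphi,0)$, with $g_k$ and $M_k$ as in Definition 3.1, and let $s\in N^s(0;D)$. The test leading to (3.4) shows that the singular part of an $\varepsilon$-normal to a decomposable set is again an $\varepsilon$-normal. By Lemma 2.1, there are therefore $u_k\in D$ and singular $s_k\in\hat N_{\varepsilon_k}(u_k;D)$ with $u_k\to0$, $\varepsilon_k\to0$ and $s_k\to s$ weak\*.

Fix $k$ and put $\delta=1/k$. We construct one point that serves both components.

*Step 1: the integrable component.* Select measurable $a$ and $b\in\hat\partial\varphi(a)$ with
$$\|a\|+|\varphi(a)|\le\delta,\qquad\|b\|\le M_k,\qquad|b-g_k|_w\le\delta.$$
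Since $\varphi$ is bounded below and has a Fréchet subgradient at $a$, there is a finite measurable $c\ge0$ with $\varphi(z)\ge\varphi(a)-c\|z-a\|$ for all $z$. The function $c$ need not be integrable.

*Step 2: a modification on a small set.* Choose $y_j$ with $I(y_j)<\infty$ and $\|y_j-u_k\|_\infty\le\delta/j$, and put $w_j:=\varphi(y_j)+\alpha+1$. Take sets $A_j$ carrying $s_k$ and enlarge them to contain $\{c>j\}$. After passing to a subsequence of these sets, $c$ is bounded outside $A_1$ and
$$\int_{A_j}\big(16jw_j/\delta+\alpha+M_k\big)\,d\mu\le2^{-j}\delta.\tag{3.5}$$
On $A_j\setminus A_{j+1}$ put $c':=16jw_j/\delta$, and apply Lemma 3.1 to $\varphi$ with $x=y_j$, $\rho=\delta/j$ and $d=w_j$. We obtain $a'$ and $b'\in\hat\partial\varphi(a')$ on $A_1$ such that
$$\|b'\|\le c',\qquad|\varphi(a')|\le\alpha+c',\qquad\varphi(z)\ge\varphi(a')-c'\|z-a'\|\quad\text{for all }z.$$
For $\|z-a'\|\ge\rho/2$, the last inequality follows from $\varphi(z)-\varphi(a')\ge-w_j$. We also have
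$$\|a'-u_k\|\le2\delta/j\quad\text{on }A_j.\tag{3.6}$$

Let $(x_k,b_k)$ equal $(a',b')$ on $A_1$ and $(a,b)$ elsewhere. By (3.5) and (3.6),
$$\|x_k\|_\infty\le\|u_k\|_\infty+2\delta,\qquad\|\varphi(x_k)\|_1\le2\delta,\qquad\|b_k-b\|_1\le\delta.$$
For any sequence $0\ne h_i\to0$ in $L^\infty$, the quotients
$$\frac{\varphi(x_k+h_i)-\varphi(x_k)-\langle b_k,h_i\rangle}{\|h_i\|_\infty}$$
have a common integrable lower bound and a nonnegative pointwise lower limit. Fatou's lemma gives $b_k\in\hat\partial I(x_k)$.

*Step 3: the singular component.* By (3.6), $\langle s_k,x_k-u_k\rangle=0$. Given $\gamma>\varepsilon_k$, choose $\beta>0$ such that $\langle s_k,y-u_k\rangle\le\gamma\|y-u_k\|_\infty$ for $y\in D$ with $\|y-u_k\|_\infty<\beta$.

Now let $y\in D$ satisfy $\|y-x_k\|_\infty<\beta$. The point $y1_{A_j}+u_k1_{\Omega\setminus A_j}$ lies in $D$, within distance $\|y-x_k\|_\infty+2\delta/j$ of $u_k$. Testing with it and letting $j\to\infty$ gives $\langle s_k,y-x_k\rangle\le\gamma\|y-x_k\|_\infty$. Thus $s_k\in\hat N_{\varepsilon_k}(x_k;D)$, and so $b_k+s_k\in\hat\partial_{\varepsilon_k}I(x_k)$.

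Finally, $x_k\to0$ and $I(x_k)\to0$, while $b_k\to g$ weakly by (W). Hence $g+s\in\partial I(0)$. ∎

The idea of repairing a selection on a small set by a variational principle appears in [7, Theorem 3.5]. Here the repair must also preserve a singular normal, which is the purpose of (3.6).

**Remark 3.1.** Taking $s_k=0$ and $u_k=f$ shows that every $g\in\mathcal W(\varphi,f)$ is a weak limit of integrable $b_k\in\hat\partial I_\varphi(x_k)$, where $x_k\to f$ and $I_\varphi(x_k)\to I_\varphi(f)$. If $E=\mathbb R^n$ and $g$ is itself an integrable selection of $\partial\varphi(f)$, we can take $g_k=g$. Then $b_k\to g$ in norm.

### 3.2 Calculation of Singular Normals

In the rest of this section $E=\mathbb R^n$. Let $S$ be the Stone space of the measure algebra of $\mu$. It is compact, and its clopen sets form a base and correspond to measurable sets modulo null sets.

We identify $L^\infty$ with $C(S,\mathbb R^n)$ and its dual with the $\mathbb R^n$-valued Radon measures on $S$. The measure $\mu$ induces a Radon measure on $S$, and the singular functionals are the measures concentrated on its null sets.

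For a closed decomposable set $D\subset L^\infty$, define its *fiber* at $\tau\in S$ by
$$D(\tau):=\operatorname{cl}\{x(\tau)\mid x\in D\}.$$
The function $\operatorname{dist}(z,D(\tau))$ is continuous in $z$ and upper semicontinuous in $\tau$. Hence $\delta_{D(\tau)}(z)$ is a normal integrand for every completed Radon measure on $S$.

**Theorem 3.2 (limiting normals to decomposable sets).** *Let $D\subset L^\infty(\mu,\mathbb R^n)$ be closed and decomposable, and let $f\in D$. Then $\eta\in N(f;D)$ if and only if $\eta=h\nu$, where $\nu$ is a finite positive Radon measure on $S$ and $h$ is the weak limit in $L^1(\nu,\mathbb R^n)$ of a sequence of selections*
$$h_k(\tau)\in N\big(f(\tau);D(\tau)\big).$$
*If $\eta$ is singular, $\nu$ can be taken singular.*

*Proof.* We first establish an extension property, which is a form of Michael's zero-dimensional selection theorem:

> **(E)** Let $x\in D$, let $K\subset S$ be compact, and let $z$ be a continuous selection of $D(\cdot)$ on $K$ with $|z-x|<\rho$ there. Then some $y\in D$ satisfies $y=z$ on $K$ and $\|y-x\|_\infty<\rho$.

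Choose $\rho'<\rho$ with $|z-x|<\rho'$ on $K$, and choose $\beta>0$ with $\rho'+2\beta<\rho$. Each $\tau\in K$ has a clopen neighborhood $U$ and an element $y_\tau\in D$ with $|y_\tau-x|<\rho'$ on $U$ and $|y_\tau-z|<\beta$ on $U\cap K$. Paste finitely many of these elements, using $x$ elsewhere. This gives $y_1\in D$ with $\|y_1-x\|_\infty\le\rho'$ and $|y_1-z|<\beta$ on $K$. Repeat with $(y_1,\beta,\beta/2)$ in place of $(x,\rho',\beta)$, and continue in the same way. The resulting sequence converges to the required $y$.

*Necessity.* Let $\eta_k\in\hat N_{\varepsilon_k}(x_k;D)$ converge weak\* to $\eta$, where $0<\varepsilon_k\to0$ and $x_k\to f$. By Grothendieck's theorem the convergence is weak. Put $\nu:=\sum_k2^{-k}|\eta_k|$. Then $\eta_k=g_k\nu$ and $\eta=h\nu$, with $g_k\to h$ weakly in $L^1(\nu,\mathbb R^n)$.

Choose $\rho_k\in(0,1/k)$ so that $\langle\eta_k,y-x_k\rangle\le4\varepsilon_k\rho_k$ for $y\in D$ with $\|y-x_k\|_\infty<2\rho_k$. By Lusin's theorem and (E), any measurable selection $z$ of $D(\cdot)$ with $|z-x_k|\le\rho_k$ agrees with such a $y$ outside a set of arbitrarily small $\nu$-measure. Therefore
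$$\int\langle g_k,z-x_k\rangle\,d\nu\le4\varepsilon_k\rho_k.$$
Apply (2.1) and Lemma 3.1 on $(S,\nu)$ to the integrand $\delta_{D(\tau)}(z)-\langle g_k(\tau),z\rangle$. We obtain $x_k'\to f$ uniformly and $b_k(\tau)\in\hat N(x_k'(\tau);D(\tau))$ with $b_k-g_k\to0$ in $L^1(\nu,\mathbb R^n)$. Lemma 3.2 gives the required representation. If $\eta$ is singular, restrict $\nu$ to a $\mu$-null set on which $\eta$ is concentrated.

*Sufficiency.* For each $k$ select $a(\tau)\in D(\tau)$ and $b(\tau)\in\hat N(a(\tau);D(\tau))$ with $|a-f|+|b-h_k|<1/k$. By Lusin's theorem there is a compact set $K$ on which these relations hold and $a$ is continuous, and for which $\int_{S\setminus K}|b|\,d\nu<1/k$.

By (E), extend $a|_K$ to $x_k\in D$ with $\|x_k-f\|_\infty<1/k$. Fatou's lemma, with dominating function $|b|$, shows that $b1_K\nu\in\hat N(x_k;D)$. As $k\to\infty$, these normals converge weak\* to $h\nu$. ∎

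**Example 3.1 (nonconvexity persists).** Let $\mu$ be nonatomic, let $C\subset\mathbb R^n$ be closed with $0\in C$, and let $D$ consist of the $C$-valued functions. Every fiber equals $C$. Weak convergence in $L^1(\nu,\mathbb R^n)$ implies convergence at atoms of $\nu$. Thus the point mass at $\tau$ with vector weight $b$ belongs to $N(0;D)$ exactly when $b\in N(0;C)$. Consequently, $N(0;D)$ is nonconvex whenever $N(0;C)$ is. This contrasts with the convexification in $L^p$ found in [18, 19].

### 3.3 The Sum Rule

Write $I_i:=I_{\varphi_i}$ for $i=1,2$. We use the following form of the metric qualification condition; compare [16].

> **(MQ)** There are $\kappa,\delta>0$ such that, whenever $\|y_i-f\|_\infty\le\delta$ and $|I_i(y_i)-I_i(f)|\le\delta$ for $i=1,2$, some $y$ satisfies
> $$\|y-y_1\|_\infty\le\kappa\|y_1-y_2\|_\infty,\qquad(I_1+I_2)(y)\le I_1(y_1)+I_2(y_2)+\kappa\|y_1-y_2\|_\infty.$$

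The condition holds if either functional is Lipschitzian around $f$. For two indicator functions it is subtransversality of the sets.

**Theorem 3.3 (exact sum rule in $L^\infty$).** *Let $E=\mathbb R^n$, let $\varphi_1,\varphi_2$ satisfy Assumption 3.1 at $f$, and let (MQ) hold. Then*
$$\partial(I_1+I_2)(f)\subset\partial I_1(f)+\partial I_2(f).$$

*Proof.* Normalize both integrands as in (3.2), decreasing $\delta$ if necessary. Put $\varphi:=\varphi_1+\varphi_2$ and $I:=I_\varphi$. By Theorem 3.1 it suffices to split integrable and singular subgradients separately.

*Step 1: pointwise splitting with an integral bound.* Let $g$ be an integrable selection of $\partial\varphi(0)$. We show that $g=g^1+g^2$ for measurable $g^i\in\partial\varphi_i(0)$ with
$$\|g^2\|_1\le8(2+\kappa+\kappa\|g\|_1).\tag{3.7}$$
Take $x_k$ and $b_k\to g$ in norm from Remark 3.1. For fixed $k$, choose $\rho\in(0,1/k)$ so small that, with $\sigma:=\rho/k$,
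$$I(x_k+h)-I(x_k)-\langle b_k,h\rangle\ge-\sigma\quad\text{for }\|h\|_\infty\le(1+\kappa)\rho.\tag{3.8}$$
Consider the normal integrand on $\mathbb R^n\times\mathbb R^n$ given by
$$\psi(\xi,\zeta):=\varphi_1(x_k+\xi)+\varphi_2(x_k+\xi+\zeta/k)-\langle b_k,\xi\rangle.$$
Let $(\xi,\zeta)$ be measurable, of norm at most $\rho$, with $\psi(\xi,\zeta)\le\psi(0,0)$. Put $y_1:=x_k+\xi$ and $y_2:=y_1+\zeta/k$. Then
$$I_1(y_1)+I_2(y_2)\le I(x_k)+\rho\|b_k\|_1.$$
Adding the inequalities (3.3) for $\varphi_1$ and $\varphi_2$ shows that
$$\|y_i\|_\infty+\|\varphi_i(y_i)\|_1\to0\quad\text{as }k\to\infty,\tag{3.9}$$
uniformly over these pairs.

For large $k$ we can therefore apply (MQ), with $\|y_1-y_2\|_\infty\le\sigma$. Inserting the resulting $y$ into (3.8) gives
$$\int[\psi(0,0)-\psi(\xi,\zeta)]\,d\mu\le\sigma(1+\kappa+\kappa\|b_k\|_1).$$
By (2.1), the function $d:=\Delta(\psi,0,\rho)+\sigma$ has integral at most $L_k\sigma$, where $L_k:=2+\kappa+\kappa\|b_k\|_1$.

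Lemma 3.1 gives a pair $(\xi,\zeta)$ of the above kind and a subgradient of $\psi$ there. That subgradient has the form $(b_k^1+b_k^2-b_k,\ b_k^2/k)$ with $b_k^i\in\hat\partial\varphi_i(y_i)$. Its norm is at most $8d/\rho$, so
$$\|b_k^1+b_k^2-b_k\|_1\le8L_k/k,\qquad\|b_k^2\|_1\le8L_k.$$
By (3.9), along a subsequence we have $y_i\to0$, $\varphi_i(y_i)\to0$ and $b_k^1+b_k^2\to g$ almost everywhere. Taking cluster points for each $\omega$ gives a splitting of $g$ with $|g^2|\le\liminf|b_k^2|$. Measurable selection and Fatou's lemma yield (3.7).

*Step 2: weak limits.* Let $g\in\mathcal W(\varphi,0)$ be the weak limit of selections $g_k$. Split $g_k=g_k^1+g_k^2$ by Step 1, so that $(g_k^2)$ is bounded in $L^1$. By the subsequence splitting lemma [1, Section 5.2], along a subsequence there are sets $B_k$ with $\mu(B_k)\to0$ such that $(g_k^21_{\Omega\setminus B_k})$ is uniformly integrable.

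On $B_k$ replace $(g_k^1,g_k^2)$ by the fixed pair $(g_1^1,g_1^2)$. Both sequences are now uniformly integrable, and their sum differs from $g_k$ by a sequence tending to zero in norm. Passing to weak limits gives
$$g\in\mathcal W(\varphi_1,0)+\mathcal W(\varphi_2,0).$$

*Step 3: singular normals.* Write $D=D_\varphi$ and $D_i=D_{\varphi_i}$, and let $s\in N^s(0;D)$. By Theorem 3.2, $s=h\nu$ with $\nu$ concentrated on a $\mu$-null set $Z\subset S$. Fix $\tau\in Z$ and put $d_i(z):=\operatorname{dist}(z,D_i(\tau))$. We claim that
$$\operatorname{dist}(z,D(\tau))\le(1+\kappa)\big(d_1(z)+d_2(z)\big)\quad\text{for }|z|<\delta/2.\tag{3.10}$$
For small $\beta>0$, choose $y_i$ with $I_i(y_i)<\infty$ and $|y_i(\tau)-z|<d_i(z)+\beta$. Since $d_i(z)\le|z|$, we have $|y_i(\tau)|<\delta$.

The point $\tau$ has clopen neighborhoods $U$ of arbitrarily small $\mu$-measure. For sufficiently small $U$, condition (MQ) applies to $y_11_U$ and $y_21_U$, whose distance is at most $d_1(z)+d_2(z)+2\beta$. Evaluating the resulting $y\in D$ at $\tau$ and letting $\beta\downarrow0$ proves (3.10).

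Both sides of (3.10) vanish on $D(\tau)$. Hence each unit Fréchet normal to $D(\tau)$ near zero is a Fréchet subgradient of $(1+\kappa)(d_1+d_2)$. Pass to the limit and use the finite-dimensional sum rule [27, Example 8.53 and Corollary 10.9]. Every $b\in N(0;D(\tau))$ then splits as
$$b=b^1+b^2,\qquad b^i\in N(0;D_i(\tau)),\qquad|b^i|\le(1+\kappa)|b|.$$
Split the selections $h_k$ of Theorem 3.2 measurably in this way. Both resulting sequences are uniformly $\nu$-integrable, so a subsequence has weak limits $h^1,h^2$ with sum $h$. By Theorem 3.2, $h^i\nu\in N^s(0;D_i)$. ∎

The theorem fails if one summand imposes nonanticipativity.

**Example 3.2 (failure of the exact multiplier rule).** Let $\Omega=\{1,2,\dots\}$ with $\mu(\{k\})=2^{-k}$. Let $C_k\subset\mathbb R^2$ be the epigraph of
$$\chi_k(\xi):=\xi+\min\{2^{-k},(-4\xi-2^{-k})^+\},$$
and put $D:=\{x\in L^\infty\mid x(k)\in C_k\text{ for all }k\}$. Let $F(x)$ be the second coordinate of $x$ if $x$ is constant, and $\infty$ otherwise.

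Each $\chi_k$ is $3$-Lipschitzian, so $F$ and $\delta_D$ satisfy (MQ) with $y=y_1+(0,4\|y_1-y_2\|_\infty)$. We have $\chi_k\ge0$ on $[-2^{-k},-2^{-k-1}]$ and on $[0,\infty)$. Thus zero is a local minimizer of $F+\delta_D$.

Each $C_k$ agrees near zero with the half-plane $\{x_2\ge x_1\}$. Since $\chi_k(\xi)\to\xi$ uniformly, all the other fibers of $D$ equal this half-plane. Theorem 3.2 gives
$$N(0;D)=\{(1,-1)\nu\mid\nu\ge0\}.$$
Every element of $\partial F(0)$ acts on constants as $(0,1)$. Therefore $0\notin\partial F(0)+N(0;D)$.

## 4. Stochastic Dynamic Programming

This section describes the model, proves the approximate Euler inclusion, and applies the results to the value function.

### 4.1 Description of the Stochastic DP Model

Let $\Sigma_{-1}\subset\Sigma_0\subset\Sigma_1\subset\cdots$ be sub-$\sigma$-algebras of $\Sigma$ containing its null sets. Write $\mathbb E_t$ for conditional expectation given $\Sigma_t$. Let $E_t$, $t\ge0$, be separable reflexive spaces.

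A *program* is a sequence $f_t\in L^\infty(\Sigma_{t-1};E_t)$, $t\ge0$. As in [23] with $p=\infty$, the value function is
$$v(f):=\inf\Big\{\sum_{t\ge0}\int\varphi_t(f_t,f_{t+1})\,d\mu\ \Big|\ (f_t)\text{ is a program},\ f_0=f\Big\}.$$
Feasibility constraints are included by allowing $\varphi_t=\infty$. A program is *optimal* if its cost is finite and equals $v(f_0)$. Value functions at later dates are covered by shifting time.

**Assumption 4.1.** Each $\varphi_t:E_t\times E_{t+1}\times\Omega\to(-\infty,\infty]$ is $\mathcal B(E_t\times E_{t+1})\otimes\Sigma_t$-measurable and weakly l.s.c. on bounded sets. There are $\Sigma_t$-measurable $\alpha_t\ge0$ with $\varphi_t\ge-\alpha_t$ and $\sum_t\|\alpha_t\|_1<\infty$.

Adding $\alpha_t$ to $\varphi_t$, we assume in the proofs that $\varphi_t\ge0$.

Even for finite-dimensional states, the feasible programs need not form a weak\* closed set. The next lemma supplies a substitute for compactness. Existence theorems of this kind go back to Evstigneev [11]; the proof here uses Young measures and removal of randomization.

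**Lemma 4.1 (adapted minimization).** *Let $K=\prod_{t\ge-1}K_t$ be a product of compact metric spaces. Let $\mathcal A$ consist of the maps $z:\Omega\to K$ with $z_t$ measurable for $\Sigma_t$. Let $\Psi_k\uparrow\Psi$ be nonnegative jointly measurable functions on $K\times\Omega$, l.s.c. on $K$. For every sequence $z^k\in\mathcal A$ there is $z\in\mathcal A$ with*
$$\int\Psi(z)\,d\mu\le\liminf_k\int\Psi_k(z^k)\,d\mu.$$

*Proof.* Pass to a subsequence along which the lower limit is a limit $L$. The functionals $\phi\mapsto\int\phi(z^k)\,d\mu$ on $L^1(\mu,C(K))$ have a weak\* cluster point, represented by a probability kernel $\lambda_\omega$ on $K$. Each $\Psi_j$ is an increasing limit of bounded Carathéodory functions. Monotone convergence therefore gives
$$\iint\Psi\,d\lambda_\omega\,d\mu\le L.$$

If $\phi\in C(K)$ depends only on coordinates up to $t$, then each $\phi(z^k)$ is $\Sigma_t$-measurable. So is the weak\* cluster point $\int\phi\,d\lambda_\omega$. Thus the marginal of $\lambda_\omega$ on these coordinates is a $\Sigma_t$-measurable kernel.

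Disintegrate the marginals successively, and realize each conditional kernel by an independent uniform variable $\xi_t$ [17, Lemma 3.22 and Theorem 6.3]. This gives maps $Z_t(\omega,\xi_{-1},\dots,\xi_t)$, measurable for the product of $\Sigma_t$ and the Borel sets, such that $Z(\omega,\cdot)$ has law $\lambda_\omega$ for almost every $\omega$. By Fubini's theorem, some fixed $\xi$ satisfies $\int\Psi(Z(\cdot,\xi))\,d\mu\le L$. Take $z=Z(\cdot,\xi)$. ∎

### 4.2 Necessary Optimality Conditions

**Definition 4.1 (approximate Euler systems).** An *$\varepsilon$-Euler system* along a finite-cost program $(\bar f_t)$ consists of $\Sigma_t$-measurable points $(x_t,y_t)$ and integrable $\Sigma_t$-measurable prices $(p_t,q_t)$, $t\ge0$, such that:

**(a)** $(p_t,-q_t)\in\hat\partial\varphi_t(x_t,y_t)$ almost everywhere;

**(b)** $\sum_t\|q_t-\mathbb E_tp_{t+1}\|_1\le\varepsilon$ and $\sum_t(\|p_t\|_1+\|q_t\|_1)<\infty$;

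**(c)** $\sup_t\|(x_t,y_t)-(\bar f_t,\bar f_{t+1})\|_\infty\le\varepsilon$ and $\sum_t\|\varphi_t(x_t,y_t)-\varphi_t(\bar f_t,\bar f_{t+1})\|_1\le\varepsilon$;

**(d)** $\sum_t\int\big(\langle p_t,x_t-\bar f_t\rangle-\langle q_t,y_t-\bar f_{t+1}\rangle\big)\,d\mu\le\varepsilon$.

**Theorem 4.1 (qualification-free approximate Euler inclusion).** *Under Assumption 4.1, every optimal program $(\bar f_t)$ admits an $\varepsilon$-Euler system for every $\varepsilon>0$. If $\pi\in\hat\partial_{\varepsilon/200}v(\bar f_0)$ is integrable, the system can be chosen so that*
$$\|\mathbb E_{-1}p_0-\pi\|_1\le\varepsilon.$$

*Proof.* Translate so that $\bar f_t=0$. Put $c_t:=\varphi_t(0,0)$ and $\theta:=\varepsilon/120$. Fix a small $r>0$, to be specified at the end.

*Step 1: decoupling.* Introduce independent $\Sigma_t$-measurable variables $z_t=(x_t,y_t)$ for $t\ge0$, and a $\Sigma_{-1}$-measurable variable $z_{-1}=y_{-1}$ with values in $E_0$. Let $\mathcal A$ be the set of these sequences with $\|z\|:=\sup_t\|z_t\|_\infty\le r$.

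If $\pi$ is prescribed, put $\varphi_{-1}(y,\omega):=r\|\pi(\omega)\|-\langle\pi(\omega),y\rangle$. Otherwise put $\varphi_{-1}:=\delta_{\{0\}}$ and read $\|\pi\|_1$ as zero below. Define
$$J(z):=\sum_{t\ge-1}\int\varphi_t(z_t)\,d\mu.$$
If $x_{t+1}=y_t$ for all $t\ge-1$, then $z$ describes a program starting from $y_{-1}$. Optimality, together with the subgradient inequality when $\pi$ is prescribed, gives $J(z)\ge J(0)-\theta r$ for all such $z\in\mathcal A$, provided $r$ is small.

Let $(e^*_{t,i})_i$ be dense in the unit ball of $E_t^*$, and put
$$P_k(z):=k\sum_{t=-1}^{k-1}\sum_{i=1}^k\langle e^*_{t+1,i},y_t-x_{t+1}\rangle^2,\qquad J_k(z):=\int\Big[\sum_{t=-1}^k\varphi_t(z_t)+P_k(z)\Big]d\mu.$$
The integrands increase to $\sum_t\varphi_t(z_t)$ where $x_{t+1}=y_t$ for all $t$, and to $\infty$ elsewhere. Apply Lemma 4.1 to the closed $r$-balls with their weak topologies. We can fix $k$ such that
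$$\inf_{\mathcal A}J_k\ge J(0)-2\theta r\ge J_k(0)-2\theta r,\qquad\sum_{t>k}\|c_t\|_1\le\theta r.\tag{4.1}$$

*Step 2: preliminary prices.* The functional $J_k$ is l.s.c. on the complete metric space $\mathcal A$. Ekeland's variational principle gives $z$ with $\|z\|\le r/2$, $J_k(z)\le J_k(0)$ and
$$J_k(z+h)\ge J_k(z)-4\theta\|h\|\quad\text{for adapted }h\text{ with }\|h\|\le r/2.\tag{4.2}$$
We may take $z_t=0$ for $t>k$, since $J_k$ does not depend on those coordinates.

Put $w_t:=\nabla_{y_t}P_k(z)=-\nabla_{x_{t+1}}P_k(z)$. These functions are bounded and $\Sigma_{t+1}$-measurable, and they vanish for $t\ge k$. Define
$$p_t^0:=w_{t-1}\quad(t\ge0),\qquad q_t^0:=\mathbb E_tw_t\quad(t\ge-1),$$
so that $q_t^0=\mathbb E_tp_{t+1}^0$. Consider the $\Sigma_t$-normal integrands
$$\psi_t(x,y):=\varphi_t(x,y)-\langle p_t^0,x\rangle+\langle q_t^0,y\rangle,\qquad\psi_{-1}(y):=\varphi_{-1}(y)+\langle q_{-1}^0,y\rangle.$$

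There is a constant $C$ with $P_k(h)\le C\|h\|^2$. Choose $\rho\in(0,r/2]$ with $C\rho\le\theta$ and $\rho\sum_t\|w_t\|_1\le r$. Expanding the quadratic term in (4.2) gives
$$\sum_{t=-1}^k\int[\psi_t(z_t+h_t)-\psi_t(z_t)]\,d\mu\ge-5\theta\rho\quad\text{for }\|h\|\le\rho.$$
The variations $h_t$ can be chosen separately at each date. By (2.1),
$$\sum_{t=-1}^k\|\Delta(\psi_t,z_t,\rho)\|_1\le5\theta\rho.\tag{4.3}$$
When $\pi$ is prescribed, the term $t=-1$ gives $\|q_{-1}^0-\pi\|_1\le5\theta$.

*Step 3: pointwise subgradients.* Put $\rho_t:=\rho$ for $0\le t\le k$ and $\rho_t:=r$ for $t>k$. In the latter case $\psi_t=\varphi_t\ge0$, so the defect at $z_t=0$ is at most $c_t$. By (4.1) and (4.3), there are positive $\Sigma_t$-measurable $d_t\ge\Delta(\psi_t,z_t,\rho_t)$ with
$$\sum_{t\ge0}\|d_t\|_1/\rho_t\le7\theta.$$
Apply Lemma 3.1 on each $(\Omega,\Sigma_t,\mu)$. We obtain points $z_t'$ and subgradients $(p_t,-q_t)\in\hat\partial\varphi_t(z_t')$ with
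$$\|z_t'-z_t\|\le\rho_t/2,\qquad\psi_t(z_t')\le\psi_t(z_t),\qquad\sum_{t\ge0}\|(p_t-p_t^0,q_t-q_t^0)\|_1\le56\theta.$$
Conditions (a) and (b) follow because $112\theta<\varepsilon$. When $\pi$ is prescribed, we also have $\|\mathbb E_{-1}p_0-\pi\|_1\le61\theta$.

*Step 4: the remaining estimates.* We have $\|z_t'\|_\infty\le r$. The inequality $J_k(z)\le J_k(0)$ gives
$$\sum_{t\ge0}\int[\varphi_t(z_t)-c_t]\,d\mu\le r\|\pi\|_1.$$
Replacing $z_t$ by $z_t'$ increases this sum by at most $2\rho\sum_t\|w_t\|_1\le2r$. Estimating the negative parts by defects, we get
$$\sum_{t\ge0}\|\varphi_t(z_t')-c_t\|_1\le r(\|\pi\|_1+2)+2\sum_{t\ge0}\|\Delta(\varphi_t,0,r)\|_1.\tag{4.4}$$
The right side tends to zero with $r$ by dominated convergence, since $\Delta(\varphi_t,0,r)\le c_t$.

Since $P_k$ is a nonnegative quadratic form,
$$\sum_{t\ge0}\int\big(\langle p_t^0,x_t\rangle-\langle q_t^0,y_t\rangle\big)d\mu=\int\big(\langle q_{-1}^0,y_{-1}\rangle-2P_k(z)\big)d\mu\le r(\|\pi\|_1+5\theta).$$
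Passing to the points $z_t'$ and the prices $(p_t,q_t)$ changes the left side by at most $(2+56\theta)r$. Neither this bound nor (4.4) depends on $k$. Thus (c) and (d) hold if $r$ was chosen small enough. ∎

For bounded convex problems, these conditions characterize optimality.

**Corollary 4.1 (sufficiency under convexity).** *In addition to Assumption 4.1, let each $\varphi_t(\cdot,\cdot,\omega)$ be convex and equal to $\infty$ for $\|y\|>R$, where $R$ is independent of $t$ and $\omega$. A finite-cost program is optimal if and only if it admits $\varepsilon$-Euler systems for all $\varepsilon>0$.*

*Proof.* Necessity is Theorem 4.1. For sufficiency, let $(f_t)$ be a finite-cost program with $f_0=\bar f_0$, so that $\|f_t-\bar f_t\|_\infty\le2R$. Integrate and sum the convex subgradient inequalities from (a). By (b)–(d), the cost of $(f_t)$ is at least that of $(\bar f_t)$ minus $(2+2R)\varepsilon$. ∎

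A bound on subgradients gives an exact inclusion without the regularity and viability assumptions of [23].

**Corollary 4.2 (exact Euler inclusion).** *Let Assumption 4.1 hold, and let $(\bar f_t)$ be optimal. Suppose there are $r>0$ and $\Sigma_t$-measurable $\ell_t\ge0$ with $\sum_t\|\ell_t\|_1<\infty$ such that*
$$\|p\|\le\ell_t(\omega)+\|q\|$$
*whenever $(p,-q)\in\hat\partial\varphi_t(x,y,\omega)$ and $(x,y)$ is within distance $r$ of $(\bar f_t(\omega),\bar f_{t+1}(\omega))$. Then there are $p_t\in L^1(\Sigma_t;E_t^*)$ with*
$$(p_t,-\mathbb E_tp_{t+1})\in\overline{\operatorname{co}}\,\partial\varphi_t(\bar f_t,\bar f_{t+1})\ \text{ a.e.},\qquad\|p_t\|_1\le\sum_{i\ge t}\|\ell_i\|_1.$$

*Proof.* For an $\varepsilon$-Euler system with $\varepsilon<r$, iteration and $\|p_T\|_1\to0$ give
$$\|p_t\|\le\mathbb E_t\sum_{i\ge t}\big(\ell_i+\|q_i-\mathbb E_ip_{i+1}\|\big).$$
Along a sequence $\varepsilon\to0$, the prices at each date are therefore uniformly integrable. A diagonal subsequence converges weakly at every date. The limits satisfy $q_t=\mathbb E_tp_{t+1}$ and the stated norm bound. Lemma 3.2 and Mazur's lemma give the inclusion. ∎

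The conditional expectation cannot be omitted, contrary to the statement of [23, Theorem 4.3]. Let $E_t=\mathbb R$, let $\Sigma_0$ be trivial, and let $\xi=\pm1$ be a fair sign revealed at date one. Take $\varphi_1(x,y)=-\cos(x-\xi)$ and all other costs zero. Then $f_1=0$ is optimal, but the derivative $-\sin\xi$ vanishes only in expectation.

### 4.3 Subgradients of the Value Function

**Theorem 4.2 (limiting subgradients of the value function).** *In addition to Assumption 4.1, suppose that $\varphi_t(x,y,\omega)=\infty$ for $\|y\|>R_t$, with constants $R_t$. Then optimal programs exist from every point of $\operatorname{dom}v$. Near each $f\in\operatorname{dom}v$ we have $v=I_V$ for a $\Sigma_{-1}$-normal integrand $V$, and*
$$\partial v(f)=\mathcal W(V,f)+N^s(f;\operatorname{cl}\operatorname{dom}v).\tag{4.5}$$
*For each $\eta\in\partial v(f)$ there are $f^k\to f$ with $v(f^k)\to v(f)$, and $(1/k)$-Euler systems along optimal programs from $f^k$, such that $\mathbb E_{-1}p_0^k\to\eta^a$ weakly in $L^1$.*

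*Proof.* Let $B$ be the closed ball of radius $\|f\|_\infty+1$ in $E_0$. Use Lemma 4.1 with $z_t=f_{t+1}$ and $K_{-1}=B$, and with $K_t$ the closed $R_t$-ball of $E_{t+1}$, all in their weak topologies. Applying it to $\delta_{\{g\}}(f_0)+\sum_t\varphi_t$ gives an optimal program from each $B$-valued $g\in\operatorname{dom}v$.

Let $Q(g)$ be the cost of this program conditional on $\Sigma_{-1}$. Programs can be pasted along sets in $\Sigma_{-1}$. Hence $Q(g)$ is almost everywhere at most the conditional cost of any program from $g$, and the set
$$\mathcal E:=\{(g,a)\in L^1(\Sigma_{-1};E_0\times\mathbb R)\mid g\in B\text{ a.e.},\ v(g)<\infty,\ Q(g)\le a\}$$
is decomposable.

This set is also closed. Let $(g_k,a_k)\in\mathcal E$ converge to $(g,a)$, where we may assume $\|g_k-g\|_1\le k^{-2}$. For $A\in\Sigma_{-1}$, apply Lemma 4.1 to optimal programs from $g_k$, with
$$\Psi_k:=k|f_0-g|_w+1_A\sum_t\varphi_t.$$
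Here $|\cdot|_w$ is defined on $E_0$ as in Subsection 2.2. We obtain a program from $g$ whose cost on $A$ is at most $\int_Aa\,d\mu$. The choice $A=\Omega$ gives $v(g)<\infty$, and arbitrary $A$ then gives $Q(g)\le a$.

A nonempty closed decomposable subset of $L^1$ is the set of integrable selections of a measurable closed-valued multifunction [13, Theorem 3.1]. Let $\Gamma(\omega)\subset B\times[0,\infty)$ represent $\mathcal E$ in this way. Then
$$V(x,\omega):=\inf\{a\mid(x,a)\in\Gamma(\omega)\}$$
is a nonnegative normal integrand.

Let $g$ be $B$-valued. If $v(g)<\infty$, then $V(g)\le Q(g)$. If $I_V(g)<\infty$, then $(g,V(g))\in\mathcal E$. Hence $v(g)=I_V(g)$, and Theorem 3.1 gives (4.5).

By (4.5) and Remark 3.1, $\eta^a$ is a weak limit of integrable $\pi_k\in\hat\partial v(f^k)$ with $f^k\to f$ and $v(f^k)\to v(f)$. Apply Theorem 4.1 with $\pi=\pi_k$ and $\varepsilon=1/k$. ∎

## 5. Concluding Remarks

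We close with the case of $L^1$ and two questions that remain open.

* The sum rule requested in [23] is false in $L^1$ over a nonatomic measure, even for smooth Lipschitzian integrands. There, limiting subgradients of integral functionals are subgradients in the sense of convex analysis [5, Theorem 3.2]. Thus the functionals generated by $\sin x$ and $-\sin x$ have no limiting subgradients at zero, although their sum vanishes.

* Theorem 3.1 allows separable reflexive $E$, whereas Theorems 3.2 and 3.3 are proved only for $E=\mathbb R^n$. In infinite dimensions a bounded measurable function need not extend to a norm continuous function on $S$. Extending these two theorems requires a different description of the fibers.

* Theorem 4.2 shows that every integrable limiting subgradient of the value function is a weak limit of initial prices of approximate Euler systems. We do not prove a converse. It would be useful to identify, in terms of the one-period costs, which of these limits are subgradients.
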